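\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Variance-Reduced Off-Policy TDC Learning:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced TDC (VRTDC) is a two time-scale algorithm for off-policy evaluation. Ma, Zhou and Zou showed that it converges linearly to a neighborhood of the solution and has sample complexity $\calO(\epsilon^{-1}\log\epsilon^{-1})$. Their analysis handles i.i.d.\ and Markovian samples separately and passes bounds back and forth between the two time-scales. We give a single short proof for both kinds of samples. It applies one elementary inequality to each time-scale and adds the results. We recover both of their theorems and both of their tracking-error bounds, with the same contraction factors and under a subset of their conditions. We also obtain an asymptotic error $\calO(M^{-1})$, where $M$ is the batch size, for learning rates that do not depend on the target accuracy.
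\end{abstract}

\section{Introduction}

Off-policy evaluation estimates the value function of a target policy from data collected under another policy. Temporal-difference (TD) learning \cite{sutton88} with linear function approximation can diverge on such data \cite{baird}. TD with gradient correction (TDC) \cite{sutton09} restores convergence by adding an auxiliary parameter that moves on a faster time-scale.

With constant learning rates, sampling noise limits the accuracy of TDC. Ma, Zhou and Zou \cite{mzz} therefore applied the SVRG scheme \cite{svrg} to both parameters. Let $\tilde\theta^{(m)}$ be the output of their algorithm, VRTDC, after $m$ epochs with batch size $M$ and learning rates $\alpha,\beta$. For an explicit factor $D<1$, their main theorems state that
\begin{equation}\label{eq:mzz}
\EE\|\tilde\theta^{(m)}-\theta^*\|^2=
\begin{cases}
\calO(mD^m+\beta^4+M^{-1})&\text{for i.i.d.\ samples},\\
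\calO(D^m+\beta^2+M^{-1})&\text{for Markovian samples}.
\end{cases}
\end{equation}
The proofs use more than twenty lemmas. A rough bound on the fast parameter gives a bound on the slow one, which improves the first bound, which in the i.i.d.\ case improves the second. \textbf{Our goal} is to prove \eqref{eq:mzz} directly and for both kinds of samples at once.

\subsection{Our Contributions}

We prove an explicit convergence bound for VRTDC (Theorem~\ref{thm:main}). It implies the estimate $\calO(D^m+\beta^4+M^{-1})$ for the convergence error and the tracking error in both sampling models, with exactly the factors $D$ of \cite{mzz} (Corollary~\ref{cor:mzz}). Their sample complexities follow (Corollary~\ref{cor:complexity}).

The proof needs two lemmas of a few lines each. Two observations make this possible.
\begin{itemize}
\item \emph{The sampling model matters only through one random number.} Given the batch, every update is biased by at most the error $\delta$ of the batch averages. This holds pathwise, so we never estimate a correlation between the iterates and the data. Mixing is used once, to show $\EE\delta^2=\calO(M^{-1})$.
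\item \emph{Both time-scales obey the same linear inequality.} We measure errors by their root mean square over an epoch, and we treat the motion of the fast parameter's target as one more bias. One lemma then bounds both errors. The sum of the two bounds is already a contraction from one epoch to the next.
\end{itemize}
The preliminary and refined bounds of \cite{mzz}, its three interacting geometric rates and its separate Markovian analysis are thus replaced by one scalar recursion.

\subsection{Related Work}

\paragraph{Two time-scale TDC and stochastic approximation:}
The identity behind the stability of TDC is due to \cite{sutton09}. Measuring the fast parameter against its moving target is classical \cite{kt,kaledin}, and we handle the projections as in \cite{xzl,mzz}. Combining the slow and fast errors into one quantity is also standard \cite{gsy,doan}. The closest argument is that of Xu and Liang \cite{xl}, who derive two different recursions for the squared errors and add them to get a geometric term plus $\calO(M^{-1})$. Their algorithm uses a new mini-batch at every step and has no projections, so their result does not cover VRTDC. Neither does the recent analysis of subspace projections under martingale noise in \cite{bdr}.

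\paragraph{TD learning with variance reduction:}
Variance-reduced TD was proposed in \cite{korda} and reanalyzed in \cite{xwzl}. Mustafin, Olshevsky and Paschalidis \cite{mop} simplified and sharpened this one time-scale theory. We know of no later proof of \eqref{eq:mzz}. Telescoping over an epoch comes from \cite{svrg}, and Lemma~\ref{lem:batch} is the usual covariance estimate, as in \cite{xwzl,mzz}. The last step of Lemma~\ref{lem:avg}, solving a quadratic inequality for the error, is familiar from inexact gradient methods \cite{slb}.

\section{Preliminaries: Off-Policy TDC with Linear Function Approximation}

\subsection{Off-Policy Value Function Evaluation}

Fix a Markov decision process with finitely many states and actions, transition kernel $\mathbf P$, reward $r$ and discount factor $\gamma\in(0,1)$. We evaluate a target policy $\pi$ using a behavior policy $\pi_b$, whose state chain has stationary distribution $\mu_{\pi_b}$. A sample is a transition $x=(s,a,s')$ with its reward. It is \emph{stationary} if $s\sim\mu_{\pi_b}$, $a\sim\pi_b(\cdot|s)$ and $s'\sim\mathbf P(\cdot|s,a)$. The importance ratio is $\rho(s,a)=\pi(a|s)/\pi_b(a|s)$.

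\subsection{TDC Learning with Linear Function Approximation}

The value of a state $s$ is modeled as $\phi(s)^\top\theta$, with features $\phi(s)\in\mathbb R^d$. For a sample $x$, put
\begin{align*}
A_x&=\rho(s,a)\phi(s)(\gamma\phi(s')-\phi(s))^\top, & b_x&=\rho(s,a)r(s,a,s')\phi(s),\\
B_x&=-\gamma\rho(s,a)\phi(s')\phi(s)^\top, & C_x&=-\phi(s)\phi(s)^\top.
\end{align*}
At a point $y=(\theta,w)$, TDC moves $\theta$ and $w$ in the respective directions
\[
G_x(y)=A_x\theta+b_x+B_xw,\qquad H_x(y)=A_x\theta+b_x+C_xw.
\]
We write $A,b,B,C,G,H$ for the expectations over a stationary sample. The assumptions are those of \cite{mzz}.

\begin{assumption}[Problem solvability]\label{ass:1}
Both $A$ and $C$ are invertible.
\end{assumption}

\begin{assumption}[Boundedness]\label{ass:2}
We have $\|\phi\|\le1$, $|r|\le r_{\max}$ and $\rho\le\rho_{\max}$ everywhere.
\end{assumption}

\begin{assumption}[Geometric ergodicity]\label{ass:3}
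For some $\kappa>0$ and $\varrho\in(0,1)$, the law of the state after $t$ steps of $\pi_b$ is within total-variation distance $\kappa\varrho^t$ of $\mu_{\pi_b}$, for every initial state and every $t\ge0$.
\end{assumption}

The parameter to be estimated is $\theta^*=-A^{-1}b$.

\section{Variance-Reduced TDC for I.I.D.\ and Markovian Samples}

\subsection{Algorithm Design}

We recall Algorithms 1 and 2 of \cite{mzz}. Let $\Pi_R$ be the Euclidean projection onto the ball of radius $R$ about the origin. Take $R_\theta\ge\|\theta^*\|$ and $R_w\ge2\|C^{-1}\|\|A\|R_\theta$. As the proofs in \cite{mzz} implicitly do, we start from a point $(\tilde\theta^{(0)},\tilde w^{(0)})$ in these balls. The remark in Appendix~\ref{app:main} removes this convention.

Epoch $m\ge1$ starts at $y_0=(\theta_0,w_0)=(\tilde\theta^{(m-1)},\tilde w^{(m-1)})$ and receives the batch $x_{(m-1)M},\dots,x_{mM-1}$. A bar denotes an average over this batch. For $t=0,\dots,M-1$, the algorithm draws a sample $x'_t$ and updates $y_t=(\theta_t,w_t)$ by
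\begin{equation}\label{eq:alg}
\begin{aligned}
\theta_{t+1}&=\Pi_{R_\theta}(\theta_t+\alpha g_t), &\qquad g_t&=G_{x'_t}(y_t)-G_{x'_t}(y_0)+\bar G(y_0),\\
w_{t+1}&=\Pi_{R_w}(w_t+\beta h_t), & h_t&=H_{x'_t}(y_t)-H_{x'_t}(y_0)+\bar H(y_0).
\end{aligned}
\end{equation}
The epoch outputs $(\tilde\theta^{(m)},\tilde w^{(m)})=\frac1M\sum_{t=0}^{M-1}y_t$.\footnote{The pseudocode in \cite{mzz} misprints the epoch index in this average. We follow its proofs.} There are two sampling models.
\begin{itemize}
\item \textbf{I.i.d.\ samples.} All $x_i$ and all $x'_t$ are independent stationary samples.
\item \textbf{Markovian samples.} The $x_i=(s_i,a_i,s_{i+1})$ form one trajectory of $\pi_b$, with any initial distribution. Each $x'_t$ is picked from the current batch by an independent uniform index.
\end{itemize}

\subsection{Non-Asymptotic Convergence Analysis}

By Assumption~\ref{ass:1}, the symmetric matrices $C$ and $\widehat A=A^\top C^{-1}A$ are negative definite. Set $\lambda=-2\lambda_{\max}(\widehat A)$, which is $\lambda_{\widehat A}$ in \cite{mzz}, and $\lambda_C=-2\lambda_{\max}(C)$. Define
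\[
k=\frac{2(1+\gamma)\rho_{\max}}{\lambda_C},\qquad
L=(1+\gamma)\rho_{\max}+\gamma\rho_{\max}k,\qquad
c=\frac{2\gamma\rho_{\max}}{\lambda}.
\]
The tracking error is $\tilde z^{(m)}=\tilde w^{(m)}+C^{-1}(A\tilde\theta^{(m)}+b)$. We control it together with the convergence error through
\[
V_m=\big(\EE\|\tilde\theta^{(m)}-\theta^*\|^2\big)^{1/2}+c\,\big(\EE\|\tilde z^{(m)}\|^2\big)^{1/2}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, run VRTDC in either sampling model. Suppose that $Lk\alpha\le\beta$ and
\begin{equation}\label{eq:q}
q:=\underbrace{\frac{2}{\sqrt{\lambda\alpha M}}}_{q_1}
+\underbrace{3L\sqrt{\frac{\alpha}{\lambda}}}_{q_2}
+\underbrace{\frac{12cLk}{\lambda_C}\,\frac{\alpha}{\beta}}_{q_3}
+\underbrace{6(1+3ck)\sqrt{\frac{\beta}{\lambda_C}}}_{q_4}<1.
\end{equation}
Then, with the constant $K$ given in \eqref{eq:K}, every $m\ge0$ satisfies
\[
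V_m\le q^mV_0+\frac{K}{(1-q)\sqrt M}.
\]
\end{theorem}

We now turn to the statements of \cite{mzz}. In our notation, their contraction factor is
\begin{equation}\label{eq:D}
D=\frac{n_1}{\lambda}\Big(\frac1{\alpha M}+5L^2\alpha+C_1\frac{\alpha^2}{\beta^2}+C_2\beta\Big),
\end{equation}
where
\[
C_1=\frac{n_2\gamma^2\rho_{\max}^2}{\lambda\lambda_C}\Big(1+\frac2{\lambda_C}\Big)L^2k^2,\qquad
C_2=\frac{n_2\gamma^2\rho_{\max}^2}{\lambda\lambda_C}\big((1+\gamma)\rho_{\max}+k\big)^2.
\]
Here $(n_1,n_2)=(12,60)$ for i.i.d.\ samples and $(n_1,n_2)=(16,960)$ for Markovian samples. Each of their theorems assumes a list of conditions on $\alpha,\beta,M$, from which we keep only
\begin{equation}\label{eq:cond}
D<1\qquad\text{and}\qquad
\Big(\frac{Lk\alpha}{\beta}\Big)^2\le
\begin{cases}1/2&\text{for i.i.d.\ samples},\\ \lambda\lambda_C/5760&\text{for Markovian samples}.\end{cases}
\end{equation}
The inequality $D<1$ is part of the last condition in each list. The other inequality weakens the second condition in their Appendix~B and the next-to-last condition in their Appendix~F, respectively. We do not need their relation $\beta=\calO(\alpha^{2/3})$.

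\begin{corollary}\label{cor:mzz}
Under Assumptions~\ref{ass:1}--\ref{ass:3} and \eqref{eq:cond}, VRTDC satisfies, in either sampling model,
\[
\EE\|\tilde\theta^{(m)}-\theta^*\|^2+\EE\|\tilde z^{(m)}\|^2=\calO\big(D^m+\min\{\beta,1\}^4+M^{-1}\big).
\]
The implied constant does not depend on $\alpha$, $\beta$, $M$ or $m$.
\end{corollary}

Since $\min\{\beta,1\}^4\le\beta^j$ for $j=2,3,4$, this gives both bounds in \eqref{eq:mzz}, which are Theorems 3.1 and 4.1 of \cite{mzz}. It also gives the tracking-error bound $\calO(D^m+\beta^3+M^{-1})$ of their Corollaries 3.2 and 4.2. The next result supplies the sample complexities in those four statements.

\begin{corollary}\label{cor:complexity}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, in either sampling model, choose the learning rates in one of the following ways:
\begin{enumerate}
\item[(i)] $\alpha=\Theta(\epsilon^{3/5})$ and $\beta=\Theta(\epsilon^{2/5})$;
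\item[(ii)] $\alpha=\Theta(\epsilon^{3/4})$ and $\beta=\Theta(\epsilon^{1/2})$;
\item[(iii)] $\alpha,\beta$ fixed, with $Lk\alpha\le\beta$ and $q_2+q_3+q_4\le1/4$.
\end{enumerate}
For small $\epsilon$, suitable $M=\Theta(\epsilon^{-1})$ and $m=\calO(\log\epsilon^{-1})$ make both mean-square errors at most $\epsilon$. The number of samples is $\calO(\epsilon^{-1}\log\epsilon^{-1})$. In case (i), three epochs and $\calO(\epsilon^{-1})$ samples suffice.
\end{corollary}

Choices (i) and (ii) are those of \cite{mzz} for i.i.d.\ and Markovian samples, respectively. Choice (iii) is available because Theorem~\ref{thm:main} has no additive power of $\beta$.

The bounds \eqref{eq:mzz} are the theorem statements in the revised arXiv version of \cite{mzz}. The conference version claimed the i.i.d.\ complexity $\calO(\epsilon^{-3/5}\log\epsilon^{-1})$. That claim, with a term $\beta/M$ in place of $1/M$, survives in the arXiv appendix. It cannot hold, as noted in \cite{mop}; the case $\phi\equiv1$ already includes estimating a Bernoulli mean. Its derivation treats $\bar G(y_0)-G_{x'_t}(y_0)$ as conditionally centered. Our proof retains the conditional mean $(\bar G-G)(y_0)$.

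\section{Conclusion}

We proved the convergence theorems for VRTDC by one argument that covers i.i.d.\ and Markovian samples. In the root-mean-square norm over an epoch, the two time-scales satisfy the same inequality, and a weighted sum of their errors contracts. For sufficiently small fixed $\beta$ and $\alpha/\beta$, the mean-square error that remains is $\calO(M^{-1})$.

\appendix

\section{Filtration, Additional Notations and Constants}\label{app:notation}

\paragraph{Filtration and averaged norm.}
Within an epoch, $\EE_t$ is the conditional expectation given all earlier epochs, the entire current batch and the draws $x'_0,\dots,x'_{t-1}$. For random vectors or scalars $v_t$, define
\[
\av{v}=\Big(\frac1M\sum_{t=0}^{M-1}\EE\|v_t\|^2\Big)^{1/2}.
\]
This is an $L^2$ norm, so the triangle and Cauchy--Schwarz inequalities apply. A single random variable is read as a constant sequence; for example, $\av{v_0}=(\EE\|v_0\|^2)^{1/2}$.

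\paragraph{Elementary bounds.}
The sample matrices have rank at most one. Assumption~\ref{ass:2} therefore gives, in both the operator and the Frobenius norm,
\begin{equation}\label{eq:bounds}
\|A_x\|\le(1+\gamma)\rho_{\max},\quad \|B_x\|\le\gamma\rho_{\max},\quad \|C_x\|\le1,\quad \|b_x\|\le\rho_{\max}r_{\max}.
\end{equation}
Thus $\|C^{-1}\|=2/\lambda_C\ge1$, and $Q:=C^{-1}A$ satisfies $\|Q\|\le k$. Since $\EE[\rho(s,a)\mid s]=1$, we have $\rho_{\max}\ge1$. It follows that $k\ge2/\lambda_C\ge1$, $L\ge1$ and
\[
\|A_x-B_xQ\|\le L,\qquad \|A_x-C_xQ\|\le(1+\gamma)\rho_{\max}+k\le2k.
\]
The identity $\EE[\rho(s,a)\mid s]=1$ also gives $B=C-A^\top$, and hence $A-BQ=\widehat A$. In particular, $\lambda\le2\|\widehat A\|\le2L$, so
\begin{equation}\label{eq:lambda}
\gamma\rho_{\max}=c\lambda/2\le cL,\qquad \lambda\le\lambda_CLk.
\end{equation}

\paragraph{Error coordinates.}
For $y=(\theta,w)$, let $u=\theta-\theta^*$ and $z=w+Qu=w+C^{-1}(A\theta+b)$. Both vanish at $y^*=(\theta^*,0)$. Substituting $w=z-Qu$ gives
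\begin{equation}\label{eq:mean}
G(y)=\widehat Au+Bz,\qquad H(y)=Cz.
\end{equation}
Likewise $G_x(y)-G_x(y^*)=(A_x-B_xQ)u+B_xz$, and the same formula holds for $H_x$ with $C_x$ in place of $B_x$. Hence
\begin{equation}\label{eq:lip}
\begin{aligned}
\|G_x(y)-G_x(y^*)\|&\le L\,(\|u\|+c\|z\|),\\
\|H_x(y)-H_x(y^*)\|&\le(2k+c^{-1})(\|u\|+c\|z\|).
\end{aligned}
\end{equation}
Since $G(y^*)=H(y^*)=0$, averaging over $x$ gives the same bounds for $\|G(y)\|$ and $\|H(y)\|$.

\paragraph{Batch error and constants.}
Put
\[
\delta=R_\theta\|\bar A-A\|+\|\bar b-b\|+R_w\big(\|\bar B-B\|+\|\bar C-C\|\big).
\]
All iterates lie in the projection balls, so $\|\bar G-G\|\le\delta$ and $\|\bar H-H\|\le\delta$ at every iterate. Finally, let
\begin{equation}\label{eq:K}
\begin{aligned}
\Gamma&=2\Big(1+\frac{2\kappa}{1-\varrho}\Big)^{1/2}\big[(1+\gamma)\rho_{\max}R_\theta+\rho_{\max}r_{\max}+(1+\gamma\rho_{\max})R_w\big],\\
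K&=\Big(1+\frac2\lambda+\frac{4c}{\lambda_C}\Big)\Gamma.
\end{aligned}
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Proof Sketch.}
Step 1 bounds the bias and the size of the updates. Steps 2 and 3 apply Lemma~\ref{lem:avg} to the slow and the fast error. Step 4 adds the results.

\medskip
Fix an epoch $m$, and let $u_t,z_t$ be the error coordinates of $y_t$. Then $V_{m-1}=\av{u_0}+c\av{z_0}$. Define
\[
S=\av{u}+c\av{z},\qquad T=\max\{S,V_{m-1}\}+\av{\delta}.
\]
The output is the average of the iterates, so $V_m\le S$ by Jensen's inequality.

\paragraph{Step 1: the updates.}
By \eqref{eq:alg}, the bias $\EE_tg_t-G(y_t)$ equals $(\bar G-G)(y_0)$ for i.i.d.\ samples and $(\bar G-G)(y_t)$ for Markovian samples. The same is true of $h_t$ and $H$. In both models, \eqref{eq:mean} thus gives
\begin{equation}\label{eq:bias}
\|\EE_tg_t-\widehat Au_t-Bz_t\|\le\delta,\qquad \|\EE_th_t-Cz_t\|\le\delta.
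\end{equation}
Next, write
\[
g_t=\big[G_{x'_t}(y_t)-G_{x'_t}(y^*)\big]-\big[G_{x'_t}(y_0)-G_{x'_t}(y^*)\big]+G(y_0)+(\bar G-G)(y_0).
\]
By \eqref{eq:lip}, $\av{g}\le L(S+2V_{m-1})+\av{\delta}$. Treating $h_t$ in the same way, we get
\begin{equation}\label{eq:size}
\av{g}\le3LT,\qquad \av{h}\le3(2k+c^{-1})T.
\end{equation}

\paragraph{Step 2: the slow error.}
The projection $\Pi_{R_\theta}$ is nonexpansive and fixes $\theta^*$, so $\|u_{t+1}\|\le\|u_t+\alpha g_t\|$. By \eqref{eq:bias},
\[
\EE\langle u_t,g_t\rangle\le\EE\Big[-\frac\lambda2\|u_t\|^2+\big(\gamma\rho_{\max}\|z_t\|+\delta\big)\|u_t\|\Big].
\]
Lemma~\ref{lem:avg} with $(\eta,\nu)=(\alpha,\lambda)$, together with \eqref{eq:size}, yields
\begin{equation}\label{eq:slow}
\av{u}\le\frac{q_1}{2}\av{u_0}+q_2T+c\av{z}+\frac2\lambda\av{\delta}.
\end{equation}

\paragraph{Step 3: the fast error.}
Let $p_t=Q(\theta_{t+1}-\theta_t)/\beta$, which accounts for the motion of the target of $w_t$. Since $\|\theta_{t+1}-\theta_t\|\le\alpha\|g_t\|$ and $Lk\alpha/\beta\le1\le k$, the bounds \eqref{eq:size} give
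\[
\av{p}\le\frac{3Lk\alpha}{\beta}\,T,\qquad \av{h+p}\le3(3k+c^{-1})T.
\]
The point $-Qu_{t+1}$ has norm at most $2\|C^{-1}\|\|A\|R_\theta\le R_w$, so $\Pi_{R_w}$ fixes it. Therefore
\[
\|z_{t+1}\|\le\|w_t+\beta h_t+Qu_{t+1}\|=\|z_t+\beta(h_t+p_t)\|.
\]
By \eqref{eq:bias} and the pointwise bound $\langle z_t,p_t\rangle\le\|z_t\|\|p_t\|$,
\[
\EE\langle z_t,h_t+p_t\rangle\le\EE\Big[-\frac{\lambda_C}2\|z_t\|^2+\big(\|p_t\|+\delta\big)\|z_t\|\Big].
\]
Apply Lemma~\ref{lem:avg} with $(\eta,\nu)=(\beta,\lambda_C)$ and multiply by $2c$. By \eqref{eq:lambda} we have $\lambda\alpha\le\lambda_CLk\alpha\le\lambda_C\beta$, so the result is
\begin{equation}\label{eq:fast}
2c\av{z}\le q_1c\av{z_0}+q_4T+q_3T+\frac{4c}{\lambda_C}\av{\delta}.
\end{equation}

\paragraph{Step 4: the contraction.}
Add \eqref{eq:slow} and \eqref{eq:fast}, and subtract $c\av{z}$ from both sides. Using $q<1$ and Lemma~\ref{lem:batch}, we obtain
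\[
S\le qT+\Big(\frac2\lambda+\frac{4c}{\lambda_C}\Big)\av{\delta}\le q\max\{S,V_{m-1}\}+\frac K{\sqrt M}.
\]
Let $\Lambda=K/((1-q)\sqrt M)$. If $S\ge V_{m-1}$, this says $S\le\Lambda$. Otherwise it says $S\le qV_{m-1}+(1-q)\Lambda$. In either case, $V_{m-1}\le q^{m-1}V_0+\Lambda$ implies $V_m\le S\le q^mV_0+\Lambda$. The theorem follows by induction. \qed

\paragraph{Remark (arbitrary initialization).}
A starting point outside the balls changes only the constants. In $\delta$ and $\Gamma$, enlarge the radii so that the balls contain that point, and hence all iterates. Only the bound on $p_0$ can then fail. By convexity, the distance $\ell_m=\|\theta_0-\Pi_{R_\theta}\theta_0\|$ in epoch $m$ is at most $\ell_1M^{1-m}$. Run Step 3 with $\Pi_{R_\theta}\theta_0$ in place of $\theta_0$ in $z_0$ and $p_0$. This changes $z_0$ and $Cz_0$ by at most $k\ell_m$, so \eqref{eq:fast} gains at most
\[
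ck\ell_1M^{1-m}\big(q_1+(2+4/\lambda_C)M^{-1/2}\big).
\]
For $m=1$, the term containing $q_1$ is absorbed by replacing $V_0$ with $V_0+ck\ell_1$. All other new terms are $\calO(M^{-1/2})$ and are absorbed into $K$.

\section{Proof of Corollaries~\ref{cor:mzz} and~\ref{cor:complexity}}

Write $\mathcal E_m=\EE\|\tilde\theta^{(m)}-\theta^*\|^2+\EE\|\tilde z^{(m)}\|^2$, so that $\mathcal E_m\le\max\{1,c^{-2}\}V_m^2$.

\begin{proof}[Proof of Corollary~\ref{cor:mzz}]
We have $\|A\|\le(1+\gamma)\EE\rho\le2$, so $\lambda\le2\|A\|^2\|C^{-1}\|\le16/\lambda_C$. Hence \eqref{eq:cond} implies $Lk\alpha\le\beta$ in both models.

Since $n_1\ge12$ and $n_2\ge60$, the first three terms of \eqref{eq:D} give
\[
D\ge\frac{12}{\lambda\alpha M}+\frac{60L^2\alpha}{\lambda}+360\Big(\frac{cLk\alpha}{\lambda_C\beta}\Big)^2=3q_1^2+\frac{20}3q_2^2+\frac52q_3^2.
\]
By Cauchy--Schwarz, $q_1+q_2+q_3\le(\frac13+\frac3{20}+\frac25)^{1/2}\sqrt D\le0.94\sqrt D$. Also $q_4=0.05\sqrt{\beta/\beta_0}$, where $\beta_0:=\lambda_C/(120(1+3ck))^2<1$ depends only on the problem.

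If $\beta\le\beta_0$, then $q\le0.99\max\{D,\beta/\beta_0\}^{1/2}\le0.99$, and Theorem~\ref{thm:main} gives
\[
\mathcal E_m=\calO\big(D^m+(\beta/\beta_0)^m+M^{-1}\big).
\]
For $m\ge4$, the middle term is at most $(\beta/\beta_0)^4$. For $m\le3$, it is $\calO(D^m)$ because $\beta\le\lambda D/(12C_2)$.

If $\beta>\beta_0$, then $\min\{\beta,1\}^4\ge\beta_0^4$, and the claim holds because the iterates are bounded.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
Let $\epsilon'=\min\{1,c^2\}\epsilon$ and $M=\lceil16K^2/\epsilon'\rceil$. Then $q=\calO(\epsilon^{1/5})$ in case (i), $q=\calO(\epsilon^{1/8})$ in case (ii), and $q\le\frac14+\calO(\epsilon^{1/2})$ in case (iii). For small $\epsilon$, each case therefore has $q\le\frac12$ and $Lk\alpha\le\beta$. Theorem~\ref{thm:main} gives $V_m\le q^mV_0+\frac12\sqrt{\epsilon'}$. After $m=\calO(\log\epsilon^{-1})$ epochs, the first term is at most $\frac12\sqrt{\epsilon'}$, and then $\mathcal E_m\le\epsilon$. In case (i), $q^3=o(\sqrt\epsilon)$, so $m=3$ is enough. The algorithm uses at most $2mM$ samples.
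\end{proof}

\section{Key Lemmas for Proving Theorem~\ref{thm:main}}

\begin{lemma}[Averaged error over an epoch]\label{lem:avg}
Let $\eta,\nu>0$. Suppose that square-integrable random vectors $v_t,d_t$ and random scalars $e_t$ satisfy, for $0\le t<M$,
\[
\|v_{t+1}\|\le\|v_t+\eta d_t\|,\qquad
\EE\langle v_t,d_t\rangle\le\EE\Big[-\frac\nu2\|v_t\|^2+e_t\|v_t\|\Big].
\]
Then
\[
\av{v}\le\frac{\av{v_0}}{\sqrt{\nu\eta M}}+\sqrt{\frac\eta\nu}\,\av{d}+\frac2\nu\av{e}.
\]
\end{lemma}

\begin{proof}
Squaring the first hypothesis and using the second gives
\[
\nu\eta\,\EE\|v_t\|^2\le\EE\|v_t\|^2-\EE\|v_{t+1}\|^2+\eta^2\EE\|d_t\|^2+2\eta\,\EE\big[e_t\|v_t\|\big].
\]
Sum over $t$, divide by $\nu\eta M$ and apply Cauchy--Schwarz to get
\[
\av{v}^2\le\frac{\av{v_0}^2}{\nu\eta M}+\frac\eta\nu\av{d}^2+\frac2\nu\av{e}\av{v}.
\]
For nonnegative numbers, $X^2\le a_1^2+a_2^2+a_3X$ implies $X\le a_1+a_2+a_3$. This proves the claim.
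\end{proof}

\begin{lemma}[Batch error]\label{lem:batch}
In every epoch and in both sampling models, $\av{\delta}\le\Gamma/\sqrt M$.
\end{lemma}

\begin{proof}
Let $f_x$ be a function of the sample with values in a Euclidean space, with $\|f_x\|\le F$ and stationary mean $f$. Put $\xi_i=f_{x_i}-f$, so that $\|\xi_i\|\le2F$. For $j>i$,
\[
\big\|\EE[\xi_j\mid x_0,\dots,x_i]\big\|\le2F\kappa\varrho^{\,j-i-1}.
\]
For i.i.d.\ samples, the left side is zero. For Markovian samples, this is Assumption~\ref{ass:3} applied to the $j-i-1$ steps from $s_{i+1}$ to $s_j$. Hence $\EE\langle\xi_i,\xi_j\rangle\le4F^2\kappa\varrho^{\,j-i-1}$, and expanding the square gives
\[
\EE\|\bar f-f\|^2\le\frac{4F^2}M\Big(1+\frac{2\kappa}{1-\varrho}\Big).
\]
Apply this to $A_x,b_x,B_x,C_x$ with the bounds \eqref{eq:bounds}. For the matrices use the Frobenius norm, which dominates the operator norm. The triangle inequality in $L^2$ finishes the proof.
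\end{proof}

\end{document}
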